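# Data-Driven Robust Control Invariant Sets with a Fixed Template: Poor Local Maxima and a Quadratic Exponent under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of maximizing the volume of a robust control invariant (RCI) set over the linear images of a fixed polytope, as in the data-driven method of Mejari and Gupta. Let $n$ be the state dimension, let the disturbance lie in a cube, and let $R$ be the ratio of the state bound to the disturbance bound. Every feasible set is within a factor $R$ of the optimal volume radius. A grid of $(nR)^{O(n^2)}$ linear programs reaches a factor two if the closed-loop disturbance is halved. Under the Exponential Time Hypothesis, and for every sufficiently large power of two $n$, we prove that reaching even a factor $R^{1-\gamma}$, $0<\gamma<1$, takes worst-case time $R^{\Omega(\gamma n^2)}$. This holds with the same relaxation, and when the template and all constraint sets are cubes. Without any hypothesis, for every power of two $n\ge 8$ and arbitrarily large $R$, we construct a trajectory for which there are $R^{\Omega(\gamma n^2)}$ local maxima of volume radius at most $R^\gamma$, while the optimum is at least $R/3$.

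## I. Introduction

A constrained control system is commonly certified to be safe by exhibiting an RCI set, which a feedback law keeps the state from leaving under any admissible disturbance [2]. Such sets enter online optimization problems, so their number of facets is often fixed beforehand. One then chooses a template polytope $\Theta$ and searches for a matrix $W$ and a gain $K$ that make $W\Theta$ invariant. Model-based methods of this kind are given in [3]–[5].

Mejari and Gupta [1] carried this approach over to a plant known only through one noisy trajectory. They derive sufficient linear matrix inequalities (LMIs), one group for each facet and vertex of $\Theta$. They then enlarge the set by one semidefinite program (SDP) or by a sequence of them. Such schemes can stop short of the optimum. In the example of [1], the data-driven iteration reports a larger volume than the model-based method, although every data-driven solution is also a model-based one. This raises the question of whether better convex conditions of comparable size, or a better iteration, could close the gap.

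Exact linear programs are known when the set is fixed [6], or when its facet normals and vertex configuration are fixed [7]. On the negative side, verifying control invariance of a polytope given by inequalities is coNP-complete [8]. Finding polyhedral Lyapunov functions with a fixed number of pieces for hybrid systems is NP-hard [9], and obstructions to LMI reformulations of control problems are studied in [10]. Hardness in the sense of [8], [9] does not answer our question, because the SDP of [1] already lists all vertices of the template, of which a cube has $2^n$.

The closest work in technique concerns simplices nested between two polytopes [11]. For that problem, Arora, Ge, Kannan and Moitra [12] gave an algorithm whose exponent is quadratic in the dimension, and a conditional lower bound whose exponent is linear.

In this paper, we prove matching quadratic exponents for the problem of [1] with a cubic disturbance set. Let $L$ be the input length, including the vertex list. The lower bounds use the cube as template and dimensions $n$ that are powers of two.

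1. Assume the Exponential Time Hypothesis (ETH) and let $n$ be large. No algorithm approximates the optimal volume radius within $R^{1-\gamma}$ in time $O(R^{c_0\gamma n^2}L^{c_0n})$, for a constant $c_0>0$ (Theorem 1).
2. Under the same assumptions, with general polytopic state constraints, deciding feasibility takes time $L^{\Theta(n^2)}$ when the data determine the model exactly and there is one input (Theorem 2).
3. Unconditionally, for $n\ge8$, there can be $R^{\Omega(\gamma n^2)}$ local maxima, each smaller than the optimum by a factor of at least $R^{1-\gamma}/3$ (Theorem 3).
4. For every template, gridding $W$ gives a nearly optimal set for a slightly smaller closed-loop disturbance. Its cost matches the first bound up to a constant factor in the exponent, for fixed $\gamma$ (Theorem 4).

The construction stores an integer in each of $\Omega(n^2)$ entries of $W$. It borrows three standard ideas: routing a sparse constraint problem through a small graph [15], enforcing integrality by a concave quadratic [16], and summing contact conditions into a trace, as in John-type theorems [17].

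Paper organization: Section II fixes notation and Section III states the problem. Section IV encodes discrete constraints in nested parallelotopes. Section V builds the data and proves the four theorems. Section VI gives a planar example.

## II. Notations and Preliminaries

We write $\mathcal B$ for the cube $[-1,1]^d$, with $d$ clear from the context. A *parallelotope* is a set $W\mathcal B$ with $W$ invertible. For a matrix $Y$, the $j$-th column is $Y_j$, the largest absolute row sum is $\|Y\|_\infty$, and the Frobenius norm is $\|Y\|_F$. A symmetric convex body $\mathcal Z$ has support function $h_{\mathcal Z}$ and is the unit ball of a norm $\|\cdot\|_{\mathcal Z}$. A compact convex summand can be cancelled from both sides of an inclusion between compact convex sets.

Running times are deterministic and count bit operations. ETH asserts that, for some $s>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{s\nu})$. We use the following standard consequence.

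**Lemma 1** ([13], [14]). *Under ETH there is $s_0>0$ such that 3-colourability of graphs with $\nu$ vertices and maximum degree four cannot be decided in time $O(2^{s_0\nu})$.*

**Lemma 2** (Parallelotopes near the cube). *If $\|W\|_\infty,\|W^{-1}\|_\infty\le1+\eta$ with $\eta<1/3$, there is a unique signed permutation matrix $\Pi$ with $\|\Pi W^{-1}-I\|_\infty\le3\eta$.*

*Proof.* Let $F=W^{-1}$. Since $\sum_jW_{ij}F_{ji}=1$, each column of $F$ has an entry of modulus at least $1-\eta$. No row contains two such entries, because $2(1-\eta)>1+\eta$. Choose $\Pi$ to make these entries diagonal and positive. In each row, the diagonal entry is then within $\eta$ of one, and the other moduli sum to at most $2\eta$. Distinct signed permutation matrices are at distance two, which gives uniqueness. ∎

For $k$ a power of two, start from $S=[0]$ and repeat

$$S\mapsto\begin{bmatrix}S&S+I\\S-I&-S\end{bmatrix}.$$

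This gives a skew-symmetric $k\times k$ matrix $S$ with off-diagonal entries $\pm1$ and $SS^\top=(k-1)I$. The matrix $H=I+S$ is a Hadamard matrix: its entries are $\pm1$ and $H^{-1}=H^\top/k$. Conjugation by $H$ preserves the Frobenius norm. If $D$ is diagonal, every diagonal entry of $HDH^{-1}$ and of $H^{-1}DH$ equals $\operatorname{tr}D/k$.

## III. Problem Setting

### A. Data-generating system and feasible model set

The data $\{x(\ell),u(\ell)\}_{\ell=1}^{T+1}$ form one trajectory of

$$x^+=Ax+Bu+w,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad w\in\mathcal B, \tag{1}$$

where $A$ and $B$ are unknown. The feasible model set is

$$\mathcal M=\left\{M:\ x(\ell+1)-M\begin{bmatrix}x(\ell)\\u(\ell)\end{bmatrix}\in\mathcal B,\ \ \ell=1,\dots,T\right\}. \tag{2}$$

The state and input constraint sets $\mathcal X$ and $\mathcal U$ are polytopes given by inequalities, and $\mathcal X\subseteq R\mathcal B$ for a given $R\ge1$.

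### B. RCI sets with a fixed template

The template is $\Theta=\{\theta:\|P\theta\|_\infty\le1\}$, where $P$ has full column rank. For $W$ invertible, put $\mathcal C=W\Theta$. We call $(W,K)$ *$\omega$-feasible* if

$$\mathcal C\subseteq\mathcal X,\qquad K\mathcal C\subseteq\mathcal U,\qquad M\begin{bmatrix}I\\K\end{bmatrix}\mathcal C+\omega\mathcal B\subseteq\mathcal C\quad\forall M\in\mathcal M. \tag{3}$$

The set $\mathcal M$ does not change with $\omega$. *Feasible* means $1$-feasible, which is the requirement of [1]. The *volume radius* of $\mathcal C$ is $\operatorname{vr}(\mathcal C)=(\operatorname{vol}\mathcal C/2^n)^{1/n}$.

**Problem 1** ([1]). Find a feasible pair of largest volume radius. We denote that radius by $\mathrm{opt}$.

A feasible pair satisfies $\mathcal B\subseteq\mathcal C\subseteq R\mathcal B$, so it is automatically within a factor $R$ of the optimum. We also consider an easier task.

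**Problem 2** (Ratio $\varrho$). Given a feasible instance, find a $\tfrac12$-feasible pair with $\operatorname{vr}(\mathcal C)\ge\mathrm{opt}/\varrho$.

All inputs and outputs are rational. The length $L$ counts the bits of the data, the constraints, $R$, $P$ and the list of vertices of $\Theta$. Each SDP in [1] has dimensions polynomial in $L$.

An instance is *cubic* if $P=I$, $\mathcal X=R\mathcal B$, $\mathcal U$ is a cube, the true input matrix is $B=I$, and the vectors $(x(\ell),u(\ell))$, $\ell\le T$, span $\mathbb R^{n+m}$. The last requirement is the rank condition of [1].

## IV. Encoding Discrete Constraints in Nested Parallelotopes

### A. Arrays with row and column constraints

An *array problem* asks for $y\in\{0,\dots,q-1\}^{p\times p}$ that avoids a list of forbidden events "$y_t=a$ and $y_{t'}=a'$". In each event, the cells $t,t'$ lie in a common row or a common column. They may coincide.

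**Lemma 3.** *Given $p$ and a graph with $\nu$ vertices and maximum degree four, one can construct an array problem with $q=3^{18\lceil\nu/p^2\rceil}$ that is solvable if and only if the graph is 3-colourable. The construction takes time polynomial in $\nu,p,q$.*

*Proof.* Let $d=\lceil\nu/p^2\rceil$, and split the vertices into $p$ groups of size at most $pd$. We assign the edges to columns one at a time. The load of cell $(i,l)$ is the number of edges assigned to column $l$ that meet group $i$.

A group meets at most $4pd$ edges, so fewer than $p/2$ cells of its row can have load $9d$. An edge meets at most two groups. It can therefore always be assigned without raising any load above $9d$.

Cell $(i,l)$ stores, as base-three digits, the colours of those vertices of group $i$ that lie on edges assigned to column $l$. There are at most $18d$ of them. Within each row, forbid two cells from giving different colours to one vertex. Within each column, forbid equal colours at the two ends of an assigned edge. A solution yields a proper colouring, and conversely. ∎

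Fix an array problem with $p$ a power of two, and put

$$k=4p,\quad N=k^3q^2,\quad\lambda=N^{-9},\quad\delta=N^{-12},\quad\epsilon=N^{-20},\quad\sigma=N^{-45}. \tag{4}$$

In estimates involving powers of $N$, the constants in $O(\cdot)$ are absolute. We assume that $q$, and hence $N$, exceeds a sufficiently large absolute constant. We also fix $\kappa\in\{0,N^{-4}\}$. The nonzero value is used only for Theorem 3.

### B. A quadratic formulation with separate columns

Consider $k\times k$ matrices of the form

$$Y=\begin{bmatrix}0&-y'^\top&0&0\\y&0&0&0\\s&s'^\top&0&0\\0&0&0&0\end{bmatrix}+ze_k^\top,\qquad z_k=0, \tag{5}$$

with real $p\times p$ blocks $y,y',s,s'$. The arrays $y,y'$ are meant to be equal, and $s,s'$ are meant to hold their entrywise squares. For an arbitrary $Y$, we read $y,y',s,s'$ from the same positions.

We impose the following linear inequalities.

1. Every entry of $Y$ has modulus at most $k^2q^2$. Entries that vanish in (5) have modulus at most zero.
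2. For every cell $t$, we require $0\le y_t\le q-1$ and $s_t\ge(2a+1)y_t-a(a+1)$ for $a=-1,\dots,q-1$. The same holds for $y',s'$.
3. For each forbidden event within a column, we require
$$(s_t-2ay_t+a^2)+(s_{t'}-2a'y_{t'}+a'^2)\ge1.$$
For an event within a row, the same inequality is imposed on $y',s'$.

Each inequality involves only one column of $Y$. Write those for column $j$ as $g^\top Y_j\le\beta$, with $(g,\beta)$ in a list $\mathcal L_j$. Then $|\mathcal L_j|$, $\|g\|_1$ and $|\beta|$ are at most $N$.

Let $C$ have the entry $1+\kappa$ at the positions of $s,s'$ and zero elsewhere. Define the violation and the cost by

$$v(Y)=\sum_j\max_{(g,\beta)\in\mathcal L_j}(g^\top Y_j-\beta),\qquad\Phi(Y)=\operatorname{tr}(Y^2)+\sum_jC_j^\top Y_j. \tag{6}$$

Every term of $v$ is nonnegative, since each column has an entry that must vanish. By the first group of inequalities, $\|Y\|_F\le N(1+v(Y))$. For matrices of the form (5),

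$$\Phi(Y)=\sum_t\Big[(s_t-y_t^2)+(s'_t-y_t'^2)+(y_t-y'_t)^2+\kappa s_t+\kappa s'_t\Big]. \tag{7}$$

**Lemma 4.**

*(a) For every solution $y$ of the array problem there is $Y$ of the form (5), with this block $y$, such that $v(Y)=0$, $\Phi(Y)=2\kappa\sum_ty_t^2\le N^{-3}$, and $HYH^{-1}$ has zero diagonal.*

*(b) Suppose that $v(Y)\le N^{-8}$ and $\Phi(Y)\le1/N$. Then the block $y$ is entrywise within $5/N$ of a solution $\bar y$. If $\kappa=N^{-4}$ and $\bar y\ne0$, then $\Phi(Y)\ge N^{-4}$.*

*Proof.* (a) Take $y'=y$ and $s_t=s'_t=y_t^2$. Let $Y^0$ be the block matrix in (5), and put $d_i=(HY^0H^\top)_{ii}$. Define $z$ by $(Hz)_i=-H_{ik}d_i$. Then $HYH^\top$ has zero diagonal. Moreover,

$$z_k=-\tfrac1k\sum_id_i=-\operatorname{tr}Y^0=0,\qquad\|z\|_\infty\le\max_i|d_i|\le k^2q^2.$$

The second group of inequalities holds because $(y_t-a)(y_t-a-1)\ge0$ for integers. The third holds because $y$ is a solution. The cost follows from (7).

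(b) Write $v=v(Y)$. Setting to zero the entries that should vanish moves $Y$ by at most $kv$ in Frobenius norm. Since $\|Y\|_F\le2N$, formula (7) holds up to an error $O(N^{-6})$.

The second group, with $a=\lfloor y_t\rfloor$, gives

$$s_t-y_t^2\ge(y_t-a)(a+1-y_t)-v\ge\tfrac12\operatorname{dist}(y_t,\mathbb Z)-v,$$

and likewise for $y',s'$. Each of the $5p^2$ terms in (7) is thus at least $-v$, and consequently at most $2/N$. Hence $y_t$ and $y'_t$ are within $5/N$ of the same integer $\bar y_t\in\{0,\dots,q-1\}$.

We also have

$$s_t-2\bar y_ty_t+\bar y_t^2=(s_t-y_t^2)+(y_t-\bar y_t)^2=O(1/N),$$

and likewise for the primed variables. A forbidden event in $\bar y$ would therefore violate the third group by more than $v$. Finally, $\bar y_t\ne0$ implies $s_t+s'_t\ge3/2$, so that $\Phi(Y)\ge\frac32\kappa-O(N^{-6})$. ∎

### C. Inner and outer polytopes

We now define two polytopes close to the cube in $\mathbb R^k$. The inner one touches each facet of the cube at its centre, and will produce the term $\operatorname{tr}(Y^2)$. The outer one restricts the motion of the vertex $He_j$ according to $\mathcal L_j$.

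The inner polytope is

$$\mathcal I=G_+\mathcal B+G_-\mathcal B,\qquad G_\pm=\tfrac12\Big((1-\delta)I\pm\tfrac{\delta}{k-1}S\Big). \tag{8}$$

Note that $\|G_\pm\|_\infty=1/2$ and $\|G_\pm^{-1}\|_\infty\le2/(1-2\delta)$.

The outer polytope $\mathcal O$ consists of the points $\xi\in(1+\delta)\mathcal B$ such that, for every $j$ and every $(g,\beta)\in\mathcal L_j$,

$$|f^\top H^{-1}\xi|\le b,\qquad\text{where } f=e_j+\epsilon C_j+\lambda g,\quad b=f_j+\lambda\epsilon\beta. \tag{9}$$

Here $\|f-e_j\|_1=O(N^{-8})$ and $b=1+O(N^{-8})$.

Two identities will be used. If $\|\phi-e_j\|_1<1$, then $H\phi$ has the signs of $He_j$, and so

$$\|H\phi\|_1=k\phi_j. \tag{10}$$

Next, let $W=H(I+E)H^{-1}$. At the vertex $\xi=WHe_j$ of $W\mathcal B$,

$$f^\top H^{-1}\xi-b=E_{jj}+\epsilon C_j^\top E_j+\lambda(g^\top E_j-\epsilon\beta). \tag{11}$$

**Lemma 5.** *We have $(1-\delta)\mathcal B\subseteq\mathcal I\subseteq\mathcal O$ and $e_i\in\mathcal I$. Moreover, $h_{\mathcal I}(\phi)=\phi_i$ whenever $\|\phi-e_i\|_1\le\delta/k$.*

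*Proof.* The first inclusion follows from $G_++G_-=(1-\delta)I$.

The entries of $G_\pm$ have the signs of $I\pm S$, and their moduli lie between $\delta/(2k-2)$ and $1/2$. For $\phi$ as stated, $G_\pm^\top\phi$ therefore has the signs of $(I\pm S)^\top e_i$. Thus $\phi^\top\xi$ is maximized over $\mathcal I$ at

$$G_+(I+S)^\top e_i+G_-(I-S)^\top e_i=\Big((1-\delta)I+\tfrac{\delta}{k-1}SS^\top\Big)e_i=e_i.$$

For the second inclusion, note that $\mathcal I\subseteq\mathcal B$ and that, for every $\phi$,

$$h_{\mathcal I}(\phi)=\sum_l\max\Big\{(1-\delta)|\phi_l|,\ \tfrac{\delta}{k-1}|(S^\top\phi)_l|\Big\}.$$

The normal $\phi=Hf/k$ of (9) has entries of modulus $(1+O(N^{-8}))/k$, so the first term attains each maximum. By (10), $h_{\mathcal I}(\phi)=(1-\delta)f_j\le b$. ∎

**Lemma 6** (From arrays to parallelotopes). *For $Y$ as in Lemma 4(a), there is a parallelotope $\mathcal P$ with*

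$$\mathcal I\subseteq\mathcal P\subseteq\Big(1+\epsilon^2\big(\Phi(Y)/k+O(N^{-6})\big)\Big)\mathcal O.$$

*It is a positive multiple of $H(I+E)H^{-1}\mathcal B$, where $\|E-\epsilon Y\|_F\le3\epsilon^2N^2$.*

*Proof.* Put $X=HYH^{-1}$. Let $D_1$ be the diagonal part of $X^2$, and let $D_2$ be diagonal with entries $C_j^\top Y_j$. Define

$$V=D_1-HD_2H^{-1}+\tfrac{\operatorname{tr}D_2}{k}I,\qquad W=I+\epsilon X+\epsilon^2V.$$

Thus $E=\epsilon Y+\epsilon^2H^{-1}VH$. The properties of $H$ give

$$\|V\|_F\le3N^2,\qquad V_{ii}=(X^2)_{ii},\qquad(H^{-1}VH)_{jj}=\Phi(Y)/k-C_j^\top Y_j.$$

For the inner inclusion, expand

$$W^{-1}=I-\epsilon X+\epsilon^2(X^2-V)+O(\epsilon^3N^3).$$

Since $X$ has zero diagonal, the diagonal entries of $W^{-1}$ are $1+O(\epsilon^3N^3)$. Row $i$ is within $O(\epsilon N^2)<\delta/k$ of $e_i^\top$ in the $1$-norm. Lemma 5 gives $\mathcal I\subseteq(1+O(\epsilon^3N^3))W\mathcal B$, and we take this multiple of $W\mathcal B$ as $\mathcal P$.

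For the outer inclusion, first note that $\|W\|_\infty\le1+\delta$. Applying (10) to $(I+E)^\top f$ shows that $|f^\top H^{-1}\xi|$ is maximized over $W\mathcal B$ at $\xi=WHe_j$. Since $Y_{jj}=0$ and $g^\top Y_j\le\beta$, the right side of (11) is at most

$$\epsilon^2\Phi(Y)/k+3N^3\epsilon^2(\epsilon+\lambda)=\epsilon^2\big(\Phi(Y)/k+O(N^{-6})\big).$$

Dividing by $b$ and rescaling to $\mathcal P$ preserve this estimate. ∎

The converse is stated in dimension $2k$, which is the form needed for the control problem.

**Lemma 7** (From parallelotopes to arrays). *Let $0\le\tau\le1$, and suppose that $\widetilde W\in\mathbb R^{2k\times2k}$ satisfies*

$$\mathcal I\times\mathcal B\subseteq\widetilde W\mathcal B\subseteq(1+\tau\epsilon^2)(\mathcal O\times\mathcal B). \tag{12}$$

*Then there is a matrix $Y$ with $v(Y)\le N^{-8}$ and $\Phi(Y)\le k\tau+O(N^{-7})$. It depends only on the set $\widetilde W\mathcal B$, and it is continuous in $\widetilde W$.*

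*Proof.* Both $\widetilde W$ and its inverse have $\infty$-norm at most $1+2\delta$. By Lemma 2, after a signed permutation of columns we have $\|\widetilde W^{-1}-I\|_\infty\le6\delta$. This permutation is unique and locally constant in $\widetilde W$.

Let $F$ and $F'$ be the upper left and lower left $k\times k$ blocks of $\widetilde W^{-1}$. Since $\|F'F^{-1}\|_\infty<1$, the section of $\widetilde W\mathcal B$ by $\mathbb R^k\times\{0\}$ is $F^{-1}\mathcal B$. Hence

$$\mathcal I\subseteq F^{-1}\mathcal B\subseteq(1+\tau\epsilon^2)\mathcal O.$$

Define $E=H^{-1}F^{-1}H-I$ and $Y=E/\epsilon$. Then $\|E\|_F\le12\sqrt k\,\delta\le N^{-11}$, so $\|Y\|_F\le N^9$.

Because $e_i\in\mathcal I$, we have $F_{ii}\le1$. Summing over $i$ gives

$$k\ge\operatorname{tr}(I+E)^{-1}=k-\operatorname{tr}E+\operatorname{tr}(E^2)-\operatorname{tr}\big(E^3(I+E)^{-1}\big).$$

Therefore $\operatorname{tr}E\ge\operatorname{tr}(E^2)-2\|E\|_F^3$.

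By the outer inclusion, (11) is at most $\tau\epsilon^2b$. For each $j$, choose the pair $(g,\beta)$ attaining the maximum in (6). Sum over $j$, insert the trace bound and divide by $\epsilon^2$. Since $\lambda/\epsilon=N^{11}$, this gives

$$\Phi(Y)+N^{11}v(Y)\le k\tau+2\epsilon\|Y\|_F^3+O(N^{-7}). \tag{13}$$

We have $|\Phi(Y)|\le\|Y\|_F^2+N\|Y\|_F$ and $2\epsilon\|Y\|_F\le1$. Thus

$$N^{11}v(Y)\le2N+\|Y\|_F\big(2\|Y\|_F+N\big)\le2N+3N^{10}\big(1+v(Y)\big).$$

It follows that $v(Y)\le1$, and hence $\|Y\|_F\le2N$. The first of the last two inequalities now yields $v(Y)=O(N^{-9})$, and (13) yields the bound on $\Phi(Y)$. ∎

## V. Limits of RCI Set Computation with Volume Maximization

### A. Construction of the data

Let $n=2k$, and define

$$A=\begin{bmatrix}0&G_+^{-1}G_-\\0&0\end{bmatrix},\qquad Q=\begin{bmatrix}G_+&0\\0&I\end{bmatrix},\qquad\mathcal Z=(1+\sigma)Q^{-1}(\mathcal O\times\mathcal B). \tag{14}$$

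From (8) and Lemma 5,

$$\|A\|_\infty\le2,\qquad Q(\mathcal B+A\mathcal B)=\mathcal I\times\mathcal B,\qquad(1+\sigma)\mathcal B\subseteq\mathcal Z\subseteq3\mathcal B. \tag{15}$$

The polytope $\mathcal Z$ has at most $N^2$ facets, and so at most $N^{2n}$ vertices.

**Lemma 8.** *System (1) with $B=I$ has a rational trajectory, computable in time $N^{O(n)}$, that satisfies the rank condition and has*

$$\mathcal M=\{[\,A+\Delta\ \ \ I\,]:\ \Delta\mathcal Z\subseteq\mathcal B\}.$$

*Proof.* Start at the origin. For every $l$ and each sign, apply $u=\sigma e_l$ with $w=\pm\mathbf1$, and then return to the origin with $u=-Ax$ and $w=0$. A model $[A+\Delta\ \ I+\Delta']$ fits the noisy transitions exactly when $\pm\mathbf1-\sigma\Delta'e_l\in\mathcal B$ for both signs and all $l$. This means $\Delta'=0$.

Next, with $w=0$, steer through all vertices of $\mathcal Z$ and back to the origin. Given $\Delta'=0$, a noise-free transition from $x$ imposes $\Delta x\in\mathcal B$. By (15) all visited states lie in $\mathcal Z$, and they include its vertices. This gives $\mathcal M$. The regressors $(0,\sigma e_l)$ and those at the vertices span $\mathbb R^{2n}$. ∎

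The rows of $\Delta$ range independently over the polar of $\mathcal Z$. The successors of $(x,u)$ under all feasible models and all $w\in\omega\mathcal B$ therefore form the set

$$Ax+u+(\|x\|_{\mathcal Z}+\omega)\mathcal B. \tag{16}$$

For $\gamma\in(0,1)$, we complete these data to a cubic instance by taking

$$P=I,\qquad\mathcal U=\bar u\mathcal B,\quad\bar u=4N^{45},\qquad\mathcal X=R\mathcal B,\quad R=N^{\lceil90/\gamma\rceil}.$$

The pair $W=(2/\sigma)I$, $K=-A$ is always feasible, by (15) and (16). The next two propositions show that large feasible sets correspond to solutions of the array problem.

**Proposition 1.** *To every $0$-feasible pair with $\operatorname{vr}(\mathcal C)\ge N^{87}$ one can assign a solution $\bar y$ of the array problem. It depends only on $\mathcal C$ and is locally constant on the set of such pairs. If $\kappa=N^{-4}$ and $\bar y\ne0$, then $\operatorname{vr}(\mathcal C)\le N^{90}$.*

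*Proof.* Let $r=\max_{x\in\mathcal C}\|x\|_{\mathcal Z}$. By (15), $\operatorname{vr}(\mathcal C)\le3r$, so $r\ge N^{87}/3$. Formula (16) and the input bound imply

$$Ax+(\|x\|_{\mathcal Z}-\bar u)\mathcal B\subseteq\mathcal C\qquad\text{for }x\in\mathcal C\text{ with }\|x\|_{\mathcal Z}\ge\bar u.$$

Apply this at a maximizer and at its negative. By convexity, $(r-\bar u)\mathcal B\subseteq\mathcal C$.

Each vertex of this cube has $\mathcal Z$-norm at least $(r-\bar u)/(1+\sigma)$, as its last $k$ coordinates show. Apply the inclusion at these vertices and take the convex hull. With $r'=(1-\sigma)r-2\bar u$, we obtain

$$r'(\mathcal B+A\mathcal B)\subseteq\mathcal C\subseteq r\mathcal Z.$$

Since $(1+\sigma)r/r'\le1+3\sigma+3\bar u/r$, the matrix $\widetilde W=QW/r'$ satisfies (12) with

$$\tau=3N^{-5}+12N^{85}/r\le37N^{-2}. \tag{17}$$

Recall that $k\le N^{1/3}$. Lemma 7 gives $Y$ with $v(Y)\le N^{-8}$ and $\Phi(Y)\le1/N$, and Lemma 4(b) gives $\bar y$. The matrix $Y$ is continuous in $W$, and its block $y$ stays within $5/N$ of an integer array. Hence $\bar y$ is locally constant.

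If $\kappa=N^{-4}$ and $\bar y\ne0$, the same lemmas give $k\tau\ge N^{-4}/2$. By (17), $r\le48N^{89+1/3}$, so $\operatorname{vr}(\mathcal C)\le3r\le N^{90}$. ∎

**Proposition 2.** *For every solution $y$ there is a feasible pair with $\operatorname{vr}(\mathcal C)>N^{87}$ and $\bar y=y$. If $\kappa=0$ or $y=0$, it can be chosen with $\operatorname{vr}(\mathcal C)\ge R/3$.*

*Proof.* Take $\mathcal P$ from Lemma 6. Choose $(\eta,r)=(0,R/3)$ if $\kappa=0$ or $y=0$, and $(\eta,r)=(N^{-43},\frac23N^{88})$ otherwise. In both cases,

$$(1-\eta)\mathcal P\subseteq(1+\sigma/2)\mathcal O,\qquad3/\sigma\le r\le R/3,\qquad6\eta r\le\bar u.$$

Define

$$\mathcal C=rQ^{-1}\big((1-\eta)\mathcal P\times\mathcal B\big),\qquad K=-3\eta A.$$

On $\mathcal C$ we have $\|x\|_{\mathcal Z}\le r(1-\sigma/3)\le r-1$ and $\|Kx\|_\infty\le6\eta r$. The state and input constraints follow.

By (16), every successor lies in $r\big((1-3\eta)A\mathcal B+\mathcal B\big)$. Since $G_+\mathcal B\subseteq2G_-\mathcal B$,

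$$(1-3\eta)G_-\mathcal B+G_+\mathcal B\subseteq(1-\eta)\mathcal I\subseteq(1-\eta)\mathcal P.$$

Hence $r\big((1-3\eta)A\mathcal B+\mathcal B\big)\subseteq\mathcal C$. This proves invariance, and also $\operatorname{vr}(\mathcal C)\ge r$.

It remains to identify $\bar y$. For this set, the section in Lemma 7 is $\mu H(I+E)H^{-1}\mathcal B$, with $E$ from Lemma 6 and $\mu>0$. The bound $\|F-I\|_\infty\le6\delta$ forces $\mu=1+O(\delta)$. The off-diagonal entries of the matrix produced by Lemma 7 are thus within $O(\delta N)$ of those of the matrix in Lemma 4(a). Therefore $\bar y=y$. ∎

**Remark 1.** The difficulty of these instances comes from the template alone. Since $\mathcal I\subseteq\mathcal O$, the invariance argument above also applies with $\mathcal I$ in place of $\mathcal P$ and $\eta=0$. The polytope $\frac R3(\mathcal B+A\mathcal B)$ is thus always an admissible RCI set for $K=0$, with volume radius at least $R/3$.

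### B. Lower bounds on the running time

**Theorem 1** (Volume approximation). *Assume ETH. There are constants $c_0>0$ and $n_0$ such that the following holds for every power of two $n\ge n_0$ and every $\gamma\in(0,1)$. No algorithm solves Problem 2 with ratio $R^{1-\gamma}$, on all cubic instances of dimension $n$, in time*

$$O\big(R^{c_0\gamma n^2}L^{c_0n}\big).$$

*This remains true if a feasible pair is supplied and the output need only be $0$-feasible.*

*Proof.* Fix $n$ and $\gamma$, and take a graph of maximum degree four with a large number $\nu$ of vertices. Apply Lemma 3 with $p=n/8$, and build the cubic instance with $\kappa=0$.

If the graph is 3-colourable, Proposition 2 gives $\mathrm{opt}\ge R/3$. The algorithm then returns a set of volume radius at least $R^\gamma/3>N^{87}$. Otherwise, by Proposition 1, every $0$-feasible pair has volume radius below $N^{87}$. The determinant of the returned $W$ therefore decides colourability.

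The construction time and $L$ are at most $N^{O(n)}$, and $R^\gamma\le N^{91}$. The total time is thus $N^{O(n+c_0n^2)}$. By Lemma 3 and (4),

$$\log N=O(\nu/n^2)+O(\log n).$$

For fixed $n$ and $\gamma$, the total time is a constant multiple of $2^{O((1/n+c_0)\nu)}$, where the constant in the exponent is absolute. For small $c_0$ and large $n_0$, this contradicts Lemma 1. ∎

The implied constant in Theorem 1 may depend arbitrarily on $n$. In particular, under ETH, no method with running time polynomial in $L$ and $R$ guarantees the ratio $R^{1-\gamma}$ in all dimensions.

The same geometry can be placed in the state constraints. This gives a bound that also applies to the model-based problem.

**Theorem 2** (Feasibility with an exactly known model). *Consider instances of fixed dimension $n$ with $P=I$, $m=1$, a symmetric polytope $\mathcal X$, and data for which $\mathcal M$ is a single model. Feasibility can be decided in time $L^{O(n^2)}$. Under ETH, there are $c_0>0$ and $n_0$ such that it cannot be decided in time $O(L^{c_0n^2})$ for any power of two $n\ge n_0$, even when $T=8n+6$.*

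*Proof.* For the upper bound, impose (3) at the vertices of $\Theta$ and $\mathcal B$, and write $W^{-1}$ through its adjugate. For each sign of $\det W$, this gives $L^{O(1)}$ polynomial inequalities of degree at most $n$ in the $n^2+n$ entries of $W$ and $KW$. By [18], the solvability of $s$ inequalities of degree $d$ in $l$ real variables is decidable in time $(sd)^{O(l)}$ times a polynomial in the bit length.

For the lower bound, take $A$ from (14), $B=0$, $\kappa=0$, $\mathcal X=\mathcal Z$ and $\mathcal U=[-1,1]$. Generate the data as follows. For each $l$ and each sign, apply the disturbances $e_l,\pm\mathbf1,0,0$ with $u=0$. Then, for each sign, apply $u=1$ with $w=\pm\mathbf1$, followed by two steps with $u=0$ and $w=0$. Since $A^2=0$, each segment starts and ends at the origin. As in Lemma 8, the two signs determine every column of the model.

A feasible set satisfies $\mathcal B+A\mathcal B\subseteq\mathcal C\subseteq\mathcal Z$. Lemma 7 with $\tau=N^{-5}$ and Lemma 4(b) then give a solution of the array problem. Conversely, a solution gives the feasible set $Q^{-1}(\mathcal P\times\mathcal B)$ with $K=0$, by Lemma 6 and (15).

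For fixed $n$ we have $L=O(N^3)$. Time $O(L^{c_0n^2})$ would therefore contradict Lemma 1, as in the proof of Theorem 1. ∎

### C. Iterative algorithms

Call a continuous path of feasible pairs an *ascent path* if the volume along it never falls below its initial value. The next result uses no complexity hypothesis.

**Theorem 3** (Poor local maxima). *There is an absolute constant $c_1>0$ with the following property. Let $n\ge8$ be a power of two and $\gamma\in(0,1)$. For arbitrarily large $R$, there is a cubic instance with $\mathrm{opt}\ge R/3$ and at least $R^{c_1\gamma n^2}$ local maximizers that define distinct sets. Each has a neighbourhood in the feasible set from which no ascent path reaches a volume radius above $R^\gamma$.*

*Proof.* Take $p=n/8$, a large $q\ge k^3$, no forbidden events, and $\kappa=N^{-4}$. The zero array gives $\mathrm{opt}\ge R/3$ by Proposition 2.

Let $\mathcal F$ be the set of feasible pairs with volume radius at least $N^{87}$. It is compact: the conditions are closed, $W$ and $KW$ are bounded, and $|\det W|$ is bounded below. By Propositions 1 and 2, the label $\bar y$ partitions $\mathcal F$ into $q^{p^2}$ nonempty parts, each open and closed in $\mathcal F$.

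The volume radius attains a maximum on each part, and this maximum exceeds $N^{87}$. Each maximizer is therefore a local maximizer of Problem 1, and all nearby feasible pairs lie in its part. An ascent path starting in a part remains in $\mathcal F$, and hence in that part. For $\bar y\ne0$, the volume radius there is at most $N^{90}\le R^\gamma$.

Finally, $q\ge N^{1/3}\ge R^{\gamma/273}$ and $p^2=n^2/64$. The number $q^{p^2}-1$ of nonzero labels is thus at least $R^{c_1\gamma n^2}$. ∎

**Remark 2.** Consecutive iterates of Algorithm 2 in [1] are joined by an ascent path. The previous iterate, with the auxiliary matrix $W_{\mathrm{obj}}=W^\top W$, is feasible for the next SDP. That SDP has a convex feasible set on which $|\det W|^2\ge\det W_{\mathrm{obj}}$, and $\log\det W_{\mathrm{obj}}$ is concave. The segment to the new iterate is the required path.

We do not claim that the LMIs of [1] are feasible on our instances. Theorem 3 shows that removing all their conservatism would not make an ascent scheme independent of its initialization.

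### D. A matching algorithm

**Theorem 4** (Gridding). *For every template, every feasible instance of Section III and every rational $\alpha\in(0,1)$, one can find a $(1-\alpha)$-feasible pair with volume radius at least $(1-\alpha)\,\mathrm{opt}$ by solving at most $(6n^2R^2/\alpha)^{n^2}$ linear programs. Each has size polynomial in $L$ and the bit length of $\alpha$.*

*Proof.* We first normalize the template. Choose an invertible $n\times n$ submatrix $P_0$ of $P$ such that the entries of $PP_0^{-1}$ have modulus at most two. Such a submatrix is found in polynomial time by exchanging rows while an exchange more than doubles $|\det P_0|$ [19]. Replacing $P$ by $PP_0^{-1}$ leaves the family of sets unchanged and gives $\frac1{2n}\mathcal B\subseteq\Theta\subseteq\mathcal B$.

Let $(W,K)$ be optimal, with set $\mathcal C$. Then $\|W\|_\infty\le2nR$. Round the entries of $W$ to multiples of $\alpha/(nR)$, obtaining $W'$, and put $\eta=\alpha/(2R)$. We have $(W'-W)\Theta\subseteq\eta\mathcal B\subseteq\eta\mathcal C$. Hence $\mathcal C'=W'\Theta/(1+\eta)$ satisfies

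$$(1-2\eta)\mathcal C\subseteq\mathcal C'\subseteq\mathcal C.$$

For every $M\in\mathcal M$ it follows that

$$M\begin{bmatrix}I\\K\end{bmatrix}\mathcal C'+\mathcal B\subseteq\mathcal C\subseteq\mathcal C'+2\eta\mathcal C\subseteq\mathcal C'+\alpha\mathcal B.$$

Cancelling $\alpha\mathcal B$ shows that $\mathcal C'$ is $(1-\alpha)$-feasible with the gain $K$. Its volume radius is at least $(1-\alpha)\,\mathrm{opt}$.

There are at most $(6n^2R^2/\alpha)^{n^2}$ candidates for $W'$. For each invertible candidate, the existence of a gain is a linear program, as in [6]. Indeed, each facet and vertex gives a maximization over the polyhedron $\mathcal M$ whose objective is affine in $K$, and we replace it by its dual. We return the successful candidate with the largest $|\det W'|$. ∎

With $\alpha=1/2$, Theorem 4 solves Problem 2 with ratio two in time $(nR)^{O(n^2)}L^{O(1)}$. The instances of Theorem 1 have $R\ge n$. For fixed $\gamma$, the upper and lower exponents therefore agree up to a constant factor.

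## VI. Numerical Example

Separated local maxima already occur in the plane with moderate parameters. Take a known model with $A=0.9\operatorname{diag}(1,-1)$ and $B=0$, and let $P=I$ and $\mathcal X=20\mathcal B$. The square $\mathcal X$ is RCI and has area $1600$. The rhombus $|x_1|+|x_2|\le20$ is also RCI and has area $800$.

For any invertible $W$, write

$$W^{-1}AW=0.9\begin{bmatrix}a&b\\c&-a\end{bmatrix},\qquad a=\frac{W_{11}W_{22}+W_{12}W_{21}}{\det W},\qquad a^2+bc=1.$$

Invariance requires $|a|+\max\{|b|,|c|\}\le10/9$. When $|a|\le1$, this implies $|a|+\sqrt{1-a^2}\le10/9$, which excludes $0.12\le|a|\le0.99$. The rhombus has $a=0$ and the square has $|a|=1$, so no feasible path joins them.

For $|a|<0.12$, the state constraints and the Cauchy–Schwarz inequality give

$$400\ge\Big(\sqrt{|W_{11}W_{22}|}+\sqrt{|W_{12}W_{21}|}\Big)^2=|\det W|\big(1+\sqrt{1-a^2}\big).$$

Every ascent path from the rhombus therefore stays below area $803$, about half of the optimum.

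## VII. Conclusions

Under ETH, approximate volume maximization over the linear images of a template has, in the worst case, the same order of exponent as gridding all $n^2$ entries of $W$. Unconditionally, ascent schemes can lose almost the whole range between the disturbance bound and the state bound. Both effects occur with cubic constraints, on data for which a large RCI polytope of another shape is explicit.

The constants in our exponents are very small, and the hard instances have very small contraction margins. The results do not describe typical low-dimensional data. It remains open whether the quadratic exponent persists under a constant contraction margin, and which templates other than the cube share it.

## References

[1] M. Mejari and A. Gupta, "Direct data-driven computation of polytopic robust control invariant sets and state-feedback controllers," *Proc. IEEE CDC*, 2023. arXiv:2303.18154.

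[2] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, 1999.

[3] T. B. Blanco, M. Cannon and B. De Moor, "On efficient computation of low-complexity controlled invariant sets for uncertain linear systems," *Int. J. Control*, vol. 83, 2010.

[4] F. Tahir and I. M. Jaimoukha, "Low-complexity polytopic invariant sets for linear systems subject to norm-bounded uncertainty," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[5] A. Gupta, H. Köroğlu and P. Falcone, "Computation of low-complexity control-invariant sets for systems with uncertain parameter dependence," *Automatica*, vol. 101, 2019.

[6] A. Bisoffi, C. De Persis and P. Tesi, "Controller design for robust invariance from noisy data," arXiv:2007.13181.

[7] M. Mejari, S. K. Mulagaleti and A. Bemporad, "Data-driven synthesis of configuration-constrained robust invariant sets for linear parameter-varying systems," arXiv:2309.06998.

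[8] M. E. Villanueva and B. Houska, "Verifying control invariance of H-polytopes is coNP-complete," arXiv:2610.36773.

[9] G. O. Berger and S. Sankaranarayanan, "Learning fixed-complexity polyhedral Lyapunov functions from counterexamples," *Proc. IEEE CDC*, 2022.

[10] "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821.

[11] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM J. Optim.*, vol. 20, 2009.

[12] S. Arora, R. Ge, R. Kannan and A. Moitra, "Computing a nonnegative matrix factorization – provably," *Proc. STOC*, 2012.

[13] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[14] M. R. Garey, D. S. Johnson and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theor. Comput. Sci.*, vol. 1, 1976.

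[15] D. Marx, "Can you beat treewidth?" *Theory of Computing*, vol. 6, 2010.

[16] M. Raghavachari, "On connections between zero-one integer programming and concave programming under linear constraints," *Oper. Res.*, vol. 17, 1969.

[17] A. Giannopoulos, I. Perissinaki and A. Tsolomitis, "John's theorem for an arbitrary pair of convex bodies," *Geom. Dedicata*, vol. 84, 2001.

[18] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I," *J. Symb. Comput.*, vol. 13, 1992.

[19] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: distributed learning and geometric approaches," *Proc. STOC*, 2004.
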